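\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\D}{\mathbb D}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[The horizon of average predictive control]{The horizon of average predictive control with nonnegative coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Average predictive control stabilizes an unknown cycle of a nonlinear map by combining $N$ iterates of the map. We ask how large $N$ must be when only a set $M$ containing the unstable multipliers is known. We treat a class of continua that includes all circularly symmetric ones containing $[-1,0]$ and missing $[1,\infty)$. If $g$ is the Green function of $M$, then a convex combination of $O(1/g(1))$ iterates is enough. The constant is absolute, and the coefficients do not depend on the period. No real coefficients do better, up to a factor depending only on the period and on the distance from $1$ to $M$. We also find the best convergence rate, with the sharp constant in the exponent, uniformly in $M$ and in the period. For circular sectors we obtain the order of the least $N$ jointly in the radius and the period. For intervals $[-L,1)$ we obtain the exact threshold for every period.
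\end{abstract}

\maketitle

\section{Introduction}

A chaotic map usually has many unstable cycles whose positions are unknown. One way to find them, or to make the motion regular, is to alter the map so that the cycles survive and become attracting. Delayed feedback does this with past states of the system; see \cite{DST}. Predictive control, which goes back to Ushio and Yamamoto \cite{UY} and Polyak \cite{Pol}, uses future states of the uncontrolled system.

Dmitrishin, Iacob and Stokolos \cite{DIS} proposed to combine $N$ predicted states. We call $N$ the horizon. Their main theorem says that a $T$-cycle becomes stable if $|\mu r(\mu)^T|<1$ at each multiplier $\mu$, where $r$ is the polynomial formed from the coefficients of the combination. Nonnegative coefficients are preferable, because they preserve invariant convex sets and cannot push a stable multiplier out of the unit disc. The theorem does not tell when a suitable $r$ exists or what its degree must be. Constant coefficients are given in \cite{DIS} in two situations: when the unstable multipliers are known exactly or almost exactly, and when $T=1$ and the multipliers are real. Later work \cite{Tent} studied the global behavior of the scheme with $N=2$ for the tent map, where the multipliers are known up to sign.

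Here we give a quantitative form of that theorem for all periods and for large regions of complex multipliers. The regions are the admissible continua of Section 2. Every compact set that can be stabilized with nonnegative coefficients lies in one of them. For an admissible set with Green function $g$, the relevant parameter is $\Lambda=Ng(1)$. Once $\Lambda$ exceeds an absolute constant, nonnegative coefficients give a contraction factor of at most $\exp(-\Lambda+2\Lambda^{3/4})$ per step on that set. No real coefficients give less than $\exp(-\Lambda)$. For circular sectors we also determine how the least horizon depends on the period. There are three different laws, according to whether the sector is narrower than, equal to, or wider than a half-disc.

Several related facts are known for a \emph{fixed} set. The Mittag-Leffler and Lindel\"of methods sum the geometric series off the ray $[1,\infty)$ \cite{Har}, so the special role of this ray is classical. Without a sign restriction, $e^{-g(1)}$ is the asymptotic convergence factor of semi-iterative methods \cite{ENV}. The closest result with a sign restriction is due to Bergweiler and Eremenko \cite{BE}. Using a theorem of De Angelis \cite{DA}, they showed that a symmetric logarithmic potential $u$ arises as a limit from polynomials with positive coefficients exactly when $u(z)\le u(|z|)$. Our admissibility condition is their inequality. Their theorem concerns the limit of large degrees and gives no bound on the degree. To bound the horizon one needs an estimate that is uniform in the set and is already effective for bounded $\Lambda$. This is Lemma \ref{lem:poly}. Its proof combines a Cauchy integral of the kind that defines Faber polynomials and Mittag-Leffler functions with the saddle point approach to positivity of coefficients \cite{Hay,DA}. Koebe's theorems make the estimates uniform.

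\section{Problem statement}

Let $f:\mathbb R^m\to\mathbb R^m$ be of class $C^1$, and let $\{\eta_1,\dots,\eta_T\}$ be a cycle of
\begin{equation}\label{sys}
x_{n+1}=f(x_n).
\end{equation}
Write $f^{(k)}$ for the $k$th iterate and $B_i=(f^{(T)})'(\eta_i)$. The multipliers of the cycle are the eigenvalues of $B_1$. The controlled system of \cite{DIS} is
\begin{equation}\label{ctrl}
x_{n+1}=F(x_n),\qquad F(x)=\sum_{j=1}^N\theta_jf^{((j-1)T+1)}(x),\qquad \theta_j\in\mathbb R,\quad \sum_{j=1}^N\theta_j=1 .
\end{equation}
It has the same cycle. Put $r(\mu)=\sum_{j=1}^N\theta_j\mu^{j-1}$. By the chain rule, $F'(\eta_i)=f'(\eta_i)r(B_i)$ and $f'(\eta_i)B_i=B_{i+1}f'(\eta_i)$. Hence the Jacobi matrix of the controlled cycle is $B_1r(B_1)^T$, where the superscript is a power. So each multiplier $\mu$ is replaced by $\mu r(\mu)^T$, and the cycle is locally asymptotically stable if all these numbers lie in $\D=\{|z|<1\}$. This is Lemma 3.1 and Theorem 4.1 of \cite{DIS}.

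We say that $r$ \emph{stabilizes} a set $M\subset\mathbb C$ for the period $T$ if
\[
|\mu r(\mu)^T|<1\qquad\text{for all }\mu\in M.
\]
All our lower bounds refer to this notion. Let $N(M,T)$ be the least horizon $N$ for which some $r$ stabilizes $M$. For compact $M$, the best contraction factor per step is
\[
\rho(M,T,N)=\inf_r\max_{\mu\in M}|\mu|^{1/T}|r(\mu)|,
\]
where $r$ is real, $\deg r<N$ and $r(1)=1$. We write $N_+$ and $\rho_+$ for the same quantities under the restriction $\theta_j\ge0$. Under this restriction $r$ always stabilizes $\D$, and every convex set invariant under $f$ is invariant under $F$.

Let $M$ be a continuum, that is, a compact connected set with more than one point. Let $\Omega$ be the unbounded component of its complement, and let $g$ be the Green function of $\Omega$ with pole at infinity, extended by zero. It is continuous and subharmonic in $\mathbb C$. The Bernstein--Walsh inequality \cite{Ran} states that
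\begin{equation}\label{BW}
|P(z)|\le e^{ng(z)}\max_M|P|\qquad(z\in\mathbb C,\ \deg P\le n).
\end{equation}
We call $M$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $M$ is symmetric about the real axis, $0\in M$, $M\not\subset\D$ and $1\in\Omega$;
\item[(A2)] $g(z)\le g(|z|)$ for all $z$.
\end{itemize}

A set is \emph{circularly symmetric} if together with $z$ it contains every $w$ with $|w|=|z|$ and $\Re w\le\Re z$. Such a set records, for each modulus, how close the argument of a multiplier can be to zero.

\begin{lemma}\label{lem:circ}
A circularly symmetric continuum that contains $[-1,0]$ and misses $[1,\infty)$ is admissible.
\end{lemma}

\begin{proof}
Condition (A1) is clear. For (A2) we use the standard reflection argument. Let $z\ne t=|z|$. Let $w\mapsto w^*$ be the reflection that interchanges $z$ and $t$; its axis passes through $0$. Let $\Pi$ be the open half-plane bounded by the axis and containing $t$. For $w\in\Pi$ we have $|w^*|=|w|$ and $|w^*-t|\ge|w-t|$, so $w\in M$ implies $w^*\in M$. Therefore the bounded continuous function $g(w^*)-g(w)$ vanishes on $\partial\Pi$ and on $\Pi\cap M$. It is subharmonic in $\Pi\setminus M$, so it is nonpositive in $\Pi$. Take $w=t$.
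\end{proof}

\section{Constructing the coefficients of the control}

In this section $M$ is admissible, $N\ge1$ is an integer, and $\Lambda=Ng(1)\ge1$. The letters $c,C$ denote positive absolute constants, and $s=\sigma+i\tau$ with $\sigma>0$.

We use Koebe's theorems \cite[Chapter 1]{Pom}. If $\psi$ is univalent in $\D$ with $\psi(0)=0$ and $\psi'(0)=1$, then $\psi(\D)$ contains the disc $|z|<1/4$, and for $|\zeta|=t$
\[
|\psi(\zeta)|\le\frac{t}{(1-t)^2},\qquad
\frac{1-t}{(1+t)^3}\le|\psi'(\zeta)|\le\frac{1+t}{(1-t)^3},\qquad
\Bigl|\frac{\zeta\psi'(\zeta)}{\psi(\zeta)}\Bigr|\le\frac{1+t}{1-t}.
\]

Let $\Psi$ map $\{|w|>1\}$ conformally onto $\Omega$, with $\Psi(w)/w$ tending to a positive limit at infinity. Then $g(\Psi(w))=\log|w|$. By (A1), $\Psi$ has no zeros, is negative on $(-\infty,-1)$, and is positive and increasing on $(1,\infty)$. In particular $\Psi(e^{g(1)})=1$. The function $\psi(\zeta)=1/\Psi(1/\zeta)$ is univalent in $\D$ and omits a value of modulus at most $1$, so $\psi'(0)\le4$. At $t=e^{-g(1)}$ we get $1\le4t/(1-t)^2$. Hence
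\begin{equation}\label{g1}
g(1)\le\log(3+2\sqrt2)<2 .
\end{equation}

Define
\[
\ell(s)=\log\Psi(e^{s/N}),
\]
with the branch that is real for real $s$. Since $\ell(s+2\pi iN)=\ell(s)+2\pi i$ and $\Psi$ is univalent, $\ell$ is univalent in the right half-plane. We have $\ell(\Lambda)=0$. As $\sigma\to\infty$, we have $\ell(\sigma)=\sigma/N+O(1)$ and $\ell'(\sigma)\to1/N$. The bound for $\zeta\psi'/\psi$ and \eqref{g1} give
\begin{equation}\label{lprime}
0<\ell'(\sigma)\le\frac1N\coth\frac{\sigma}{2N}\le\frac1N+\frac2\sigma\le\frac4\sigma\qquad(0<\sigma\le\Lambda).
\end{equation}
For $z=e^{\ell(s)}$, condition (A2) reads $\sigma/N\le g(|z|)$. Thus $\Re\ell(s)\ge\ell(\sigma)$. Expanding this inequality at $\tau=0$ gives $\ell''(\sigma)\le0$.

We shall discard some coefficients of low order whose signs we cannot control. To keep their number small, we perturb $\ell$. Put
\[
A=\sqrt\Lambda,\qquad \varepsilon=\frac{A\ell'(A)}{25}\le\frac4{25},\qquad
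\lambda(s)=\ell(s)-\varepsilon\Bigl(\frac As\Bigr)^4 .
\]
Then
\begin{equation}\label{lam}
\Re\lambda(s)\ge\lambda(\sigma),\qquad
\lambda'(\sigma)=\ell'(\sigma)+4\varepsilon A^4\sigma^{-5},
\end{equation}
and $\lambda'(\sigma)$ decreases to $1/N$ as $\sigma\to\infty$.

\begin{lemma}\label{lem:sep}
If $\sigma\ge A$ and $z\in M$, then $|1-ze^{-\lambda(s)}|\ge\delta/2$, where $\delta=\varepsilon(A/|s|)^4$.
\end{lemma}

\begin{proof}
Map the half-plane onto $\D$ by $\zeta=(s-A)/(s+A)$. For $\sigma\ge A$,
\[
\frac{1-|\zeta|}{1+|\zeta|}=\frac{4A\sigma}{(|s+A|+|s-A|)^2}\ge\frac{4A^2}{9|s|^2}.
\]
By the one-quarter and distortion theorems, the range of $\ell$ contains the disc with center $\ell(s)$ and radius
\[
\frac\sigma2|\ell'(s)|\ge\frac A2\,\ell'(A)\Bigl(\frac{1-|\zeta|}{1+|\zeta|}\Bigr)^2\ge\frac{200}{81}\,\delta>2\delta .
\]
Since $|\lambda(s)-\ell(s)|=\delta$, we have $e^{\lambda(s)+w}\in\Omega$ whenever $|w|<\delta$. If $|1-ze^{-\lambda(s)}|<\delta/2$, then $z$ has this form, because $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. This contradicts $z\in M$.
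\end{proof}

Let $\varphi(s)=s-s^{3/4}$. For integers $k\ge0$ put
\begin{equation}\label{ak}
a_k=\frac1{2\pi}\int_{-\infty}^{\infty}e^{\varphi(s)-k\lambda(s)}\,d\tau .
\end{equation}
By \eqref{lam} and $\cos(3\pi/8)>1/3$,
\begin{equation}\label{maj}
\bigl|e^{\varphi(s)-k\lambda(s)}\bigr|\le e^{\sigma-k\lambda(\sigma)}\,e^{-|s|^{3/4}/3}.
\end{equation}
So the integral converges and, by Cauchy's theorem, does not depend on $\sigma>0$. It is real by symmetry. If $k\ge N$, then $\sigma-k\lambda(\sigma)$ is bounded above as $\sigma\to\infty$. Hence
\begin{equation}\label{vanish}
a_k=0\qquad(k\ge N).
\end{equation}

The function
\[
\kappa(\sigma)=\frac{\varphi'(\sigma)}{\lambda'(\sigma)},\qquad\sigma\ge1,
\]
is positive, continuous and strictly increasing, and it tends to $N$. When $k=\kappa(\sigma)$, the point $\sigma$ is a saddle point of the integrand in \eqref{ak}.

\begin{lemma}\label{lem:pos}
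There is an absolute constant $\sigma_0\ge2$ such that, if $\sigma\ge\sigma_0$ and $k=\kappa(\sigma)$ is an integer, then
\[
a_k\ge\frac1{4\pi}\,e^{\varphi(\sigma)-k\lambda(\sigma)} .
\]
\end{lemma}

\begin{proof}
Put $H=\varphi-k\lambda$. Then $H'(\sigma)=0$ and $k\lambda'(\sigma)=\varphi'(\sigma)<1$. In the disc $|s-\sigma|\le\sigma/2$ we have $|s|^{-5}\le32\sigma^{-5}$ and $|\varphi'(s)|\le2$, and the distortion theorem gives $|\ell'(s)|\le12\ell'(\sigma)$. Thus $|\lambda'(s)|\le32\lambda'(\sigma)$ and $|H'(s)|\le34$ in this disc. By Cauchy's estimates, $|H''(\sigma)|\le C/\sigma$ and
\[
\Bigl|H(\sigma+i\tau)-H(\sigma)+\tfrac12H''(\sigma)\tau^2\Bigr|\le C\,\frac{|\tau|^3}{\sigma^2}\qquad(|\tau|\le\sigma/4).
\]
Let $E(\tau)=e^{H(\sigma+i\tau)-H(\sigma)}$. Since $H''(\sigma)$ is real, there is an absolute $c_0\in(0,1/4]$ such that $\Re E(\tau)\ge0$ for $|\tau|\le c_0\sigma^{2/3}$. If $\sigma_0$ is large, this range contains $[-1,1]$ and $\Re E\ge1/2$ on $[-1,1]$. So the range contributes at least $1$ to $\int\Re E\,d\tau$.

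For $x>0$,
\[
\frac d{dx}\Re(1+ix)^{3/4}=\frac34(1+x^2)^{-1/8}\sin\frac{\arctan x}{4}\ge c\min(x,x^{-1/4}).
\]
Hence $\Re(1+ix)^{3/4}-1\ge c\min(x^2,|x|^{3/4})$ for real $x$. Together with \eqref{lam}, this gives for $|\tau|\ge c_0\sigma^{2/3}$
\[
\log|E(\tau)|\le\sigma^{3/4}-\Re(\sigma+i\tau)^{3/4}\le-c\min\bigl(\tau^2\sigma^{-5/4},|\tau|^{3/4}\bigr)\le-c|\tau|^{1/8}.
\]
The integral of $|E|$ over this range is at most $1/2$ if $\sigma_0$ is large. Therefore $2\pi a_ke^{-H(\sigma)}\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:poly}
There is an absolute constant $\Lambda_0$ with the following property. If $M$ is admissible and $\Lambda=Ng(1)\ge\Lambda_0$, then there is a polynomial $r$ of degree less than $N$, with nonnegative coefficients and $r(1)=1$, such that
\[
\max(1,|z|)\,|r(z)|\le e^{-\Lambda+2\Lambda^{3/4}}\le\frac14\qquad(z\in M).
\]
\end{lemma}

\begin{proof}
Throughout, $\Lambda$ exceeds a sufficiently large absolute constant. In particular $\Lambda-A\ge\sigma_0$. Put
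\[
k_0=\lfloor\kappa(\sigma_0)\rfloor,\qquad p(z)=\sum_{k>k_0}a_kz^{k-k_0-1}.
\]
By \eqref{vanish}, $p$ is a polynomial of degree less than $N$. Every integer $k$ with $k_0<k<N$ equals $\kappa(\sigma)$ for some $\sigma>\sigma_0$. By Lemma \ref{lem:pos}, the coefficients of $p$ are nonnegative.

\emph{Upper bound on $M$.} Let $z\in M$. Take $\sigma\ge A$ so large that $e^{\lambda(\sigma)}>|z|$, and sum the geometric series under the integral \eqref{ak}. This gives
\begin{equation}\label{cauchy}
p(z)=\frac1{2\pi}\int_{-\infty}^\infty e^{\varphi(s)-k_0\lambda(s)}\,\frac{e^{-\lambda(s)}}{1-ze^{-\lambda(s)}}\,d\tau .
\end{equation}
By Lemma \ref{lem:sep} and \eqref{maj}, we may move the line of integration to $\sigma=A$.

We estimate the positive number $-\lambda(A)=\ell(\Lambda)-\ell(A)+\varepsilon$ in two ways. By \eqref{lprime}, $e^{-\lambda(A)}\le e^\varepsilon(\Lambda/A)^4\le2A^4$. Hence, on the line $\sigma=A$,
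\[
\max(1,|z|)\,\Bigl|\frac{e^{-\lambda(s)}}{1-ze^{-\lambda(s)}}\Bigr|
\le\max\Bigl(\frac{4A^4}\delta,\ 1+\frac2\delta\Bigr)=\frac{4|s|^4}{\varepsilon}.
\]
By concavity of $\ell$, $-\lambda(A)\le\Lambda\ell'(A)=25\varepsilon A$. Also $k_0\le1/\lambda'(\sigma_0)\le\sigma_0^5/(4\varepsilon A^4)$ by \eqref{lam}. Thus $-k_0\lambda(A)\le7\sigma_0^5A^{-3}\le1$. Now \eqref{maj} and \eqref{cauchy} give
\begin{equation}\label{upper}
\max(1,|z|)\,|p(z)|\le C\varepsilon^{-1}e^{A}.
\end{equation}

\emph{Lower bound at $1$.} Consider the interval $I=(\kappa(\Lambda-A),\kappa(\Lambda)]$. Since $\lambda'$ decreases and $\varphi''(\sigma)=\frac3{16}\sigma^{-5/4}$, its length satisfies
\[
|I|\ge\frac{\varphi'(\Lambda)-\varphi'(\Lambda-A)}{\lambda'(\Lambda)}\ge\frac{3\Lambda^{-3/4}}{16\,\lambda'(\Lambda)}.
\]
By \eqref{lprime} and \eqref{lam}, $\lambda'(\Lambda)\le5/\Lambda$. So $|I|\ge2$, and $I$ contains at least $|I|/2$ integers. We also have $\lambda'(\Lambda)\le\lambda'(A)=29\varepsilon/A$, so the number of these integers is at least $c\varepsilon^{-1}\Lambda^{-1/4}$. Each of them exceeds $k_0$ and has the form $\kappa(\sigma)$ with $\Lambda-A<\sigma\le\Lambda$. For such $\sigma$ we have $\lambda(\sigma)<0$ and $\varphi(\sigma)\ge\Lambda-A-\Lambda^{3/4}$. Lemma \ref{lem:pos} gives
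\begin{equation}\label{lower}
p(1)\ge c\varepsilon^{-1}\Lambda^{-1/4}e^{\Lambda-A-\Lambda^{3/4}}.
\end{equation}

Put $r=p/p(1)$. The factor $\varepsilon^{-1}$ cancels between \eqref{upper} and \eqref{lower}, and we obtain
\[
\max(1,|z|)\,|r(z)|\le C\Lambda^{1/4}\exp\bigl(-\Lambda+\Lambda^{3/4}+2\Lambda^{1/2}\bigr)\qquad(z\in M).
\]
This proves the lemma.
\end{proof}

\section{Main result}

\begin{theorem}\label{main}
Let $M$ be admissible, let $d=\dist(1,M)$, and let $\Lambda_0$ be the absolute constant of Lemma \ref{lem:poly}.

\textup{(a)} Suppose that $\Lambda=Ng(1)\ge\Lambda_0$. There are coefficients $\theta_1,\dots,\theta_N\ge0$ with sum $1$, depending only on $M$ and $N$, with the following property. For all $T$, $m$ and $f\in C^1$, every $T$-cycle of \eqref{sys} with multipliers in $M\cup\D$ is a locally asymptotically stable cycle of \eqref{ctrl}. Moreover, for every $T$,
\begin{equation}\label{rate}
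e^{-\Lambda}\le\rho(M,T,N)\le\rho_+(M,T,N)\le e^{-\Lambda+2\Lambda^{3/4}}.
\end{equation}

\textup{(b)} For every $T$,
\begin{equation}\label{horizon}
\frac{d}{8\,T\,g(1)}\le N(M,T)\le N_+(M,T)\le\frac{\Lambda_0+2}{g(1)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $r$ from Lemma \ref{lem:poly}. Since $|\mu|^{1/T}\le\max(1,|\mu|)$, it gives the upper bound in \eqref{rate}, and it stabilizes $M\cup\D$ for every $T$. The choice $N=\lceil\Lambda_0/g(1)\rceil$ and \eqref{g1} give the upper bound in \eqref{horizon}.

Now let $N$ be arbitrary, and let $r$ be any polynomial with $\deg r<N$ and $r(1)=1$. The polynomial $P(\mu)=\mu r(\mu)^T$ has degree at most $NT$, and $P(0)=0$, $P(1)=1$. Inequality \eqref{BW} at $z=1$ gives the lower bound in \eqref{rate}.

Suppose that $r$ stabilizes $M$, and put $t=1+d/2$. Harnack's inequality in the disc $|z-1|<d$ gives $g(t)\le3g(1)$. By \eqref{BW} and (A2), $|P|\le e^{3NTg(1)}$ on the circle $|z|=t$. The Schwarz lemma yields $1=P(1)\le t^{-1}e^{3NTg(1)}$. Since $d\le1$, we have $\log t\ge d\log(3/2)>3d/8$. The lower bound in \eqref{horizon} follows.
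\end{proof}

In particular, the least horizon that gives a contraction factor of at most $q$ is
\[
(1+o(1))\,\frac{\log(1/q)}{g(1)}\qquad(q\to0),
\]
uniformly over admissible $M$ and all $T$, with or without the sign restriction. Condition (A2) is exactly what this requires. The proof of its necessity follows the corresponding argument in \cite{BE}.

\begin{theorem}\label{converse}
Let $M$ be a continuum satisfying \textup{(A1)}, and fix $T$. Then $\rho_+(M,T,N)^{1/N}\to e^{-g(1)}$ as $N\to\infty$ if and only if \textup{(A2)} holds.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{rate}. Conversely, the limit relation provides polynomials $P_N(\mu)=\mu r_N(\mu)^T$ with nonnegative coefficients and degree at most $NT$ for which the subharmonic functions
\[
u_N=\frac1{NT}\log\frac{|P_N|}{\max_M|P_N|}
\]
satisfy $u_N(1)\to g(1)$. By \eqref{BW}, $u_N\le g$. By the compactness theorem for subharmonic functions \cite[Theorems 3.2.12 and 3.2.13]{Hor}, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u\le g$ with $u(1)\ge g(1)$. The maximum principle gives $u=g$ in $\Omega$. But $u_N(z)\le u_N(|z|)\le g(|z|)$. So (A2) holds almost everywhere in $\Omega$, and hence everywhere.
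\end{proof}

\subsection{Case $M=\{|\mu|\le L,\ |\arg\mu|\ge\beta\}$}

Denote this closed sector, including its vertex, by $S(\beta,L)$. Here $0<\beta\le\pi$, and arguments are taken in $[-\pi,\pi]$. The two sides of \eqref{horizon} differ by a factor proportional to $T$. For sectors we can close this gap.

\begin{theorem}\label{sector}
Let $M=S(\beta,L)$ and $\nu=\pi/(2\beta)$. For all $L\ge1$ and $T\ge1$,
\[
N(M,T)\asymp N_+(M,T)\asymp
\begin{cases}
L^{\nu},&0<\beta<\pi/2,\\[2pt]
1+L\log(2T)/T,&\beta=\pi/2,\\[2pt]
1+(L/T)^{\nu},&\pi/2<\beta\le\pi,
\end{cases}
\]
where $\asymp$ means equality up to positive factors depending only on $\beta$.
\end{theorem}

\begin{proof}
In this proof $c$ and $C$ may depend on $\beta$. The sector is admissible by Lemma \ref{lem:circ}. Its Green function is $g_L(z)=g_1(z/L)$. The function $g_1(w^{1/\nu})$ is positive and harmonic in the right half of $\D$ and vanishes on the vertical diameter. By the reflection principle it is comparable to $w$ for small $w>0$. With (A2) this gives
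\begin{equation}\label{corner}
g_L(t)\ge c\,(t/L)^\nu\quad(0<t\le L),\qquad g_L(z)\le C\,(|z|/L)^\nu\quad(|z|\le L).
\end{equation}

\emph{Upper bounds.} For $\beta<\pi/2$, use \eqref{horizon} and \eqref{corner}. Otherwise put $R=T/\log(2T)$ if $\beta=\pi/2$, and $R=T|\cos\beta|$ if $\beta>\pi/2$. Let $L'=\max(1,L/R)$. By Lemma \ref{lem:poly} and \eqref{corner}, there is a polynomial $p$ of degree at most $C(L')^\nu$, with nonnegative coefficients and $p(1)=1$, such that $|wp(w)|\le\frac14\min(1,|w|)$ on $S(\beta,L')$. Put
\[
q(w)=\frac{1-w^2p(w)^2}{1-w},\qquad r(\mu)=\frac{q(\mu/R)^2}{q(1/R)^2}.
\]
The polynomial $q$ is a convex combination of the polynomials $1+w+\dots+w^{k}$ with $k\ge1$. So $r$ has nonnegative coefficients, and $q(1/R)\ge1+1/R$. On $S(\beta,L')$ we have $\Re w\le0$, and therefore
\[
|1-w^2p(w)^2|\le1+\tfrac1{16}\min(1,|w|^2)\le(1+|w|^2)^{1/4}\le|1-w|^{1/2}.
\]
Consequently
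\[
|\mu r(\mu)^T|\le|\mu|\,|1-\mu/R|^{-T}(1+1/R)^{-2T}\qquad(\mu\in M).
\]
If $\beta>\pi/2$, then $|1-\mu/R|^T\ge(1+|\mu|/T)^T>|\mu|$. If $\beta=\pi/2$, then $|1-\mu/R|^T\ge|\mu|/R$, and $R>1$ gives $(1+1/R)^{2T}\ge e^{T/R}=2T>R$. In both cases $r$ stabilizes $M$, and its degree is as required.

\emph{Lower bounds.} Let a real $r$ with $\deg r<N$ stabilize $M$, and put $X=LN^{-1/\nu}\le L$. We must show that $X$ is at most $C$, $CT/\log(2T)$ and $CT$ in the three cases. We may assume that $X$ is large.

Let $\beta\ge\pi/2$. The set $-1+S(\beta,L-1)$ lies in $M\setminus\D$, so $|r|\le1$ on it. By \eqref{BW} and \eqref{corner}, $|r(z)|\le C$ for $|z|\le X/2$. Hence $|r'|\le C/X$ and $|r''|\le C/X^2$ for $|z|\le X/4$. It follows that
\[
\frac1{2T}\le1-2^{-1/T}\le r(1)-r(-2)\le\frac CX,
\]
which settles the case $\beta>\pi/2$. If $\beta=\pi/2$, we use Taylor's formula at $1$. Since $r'(1)$ is real,
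\[
X^{-1/(2T)}\ge\Re r(i\sqrt X)\ge1-r'(1)-C/X\ge1-C/X .
\]
Thus $X\log X\le CT$, and so $X\le CT/\log(2T)$.

Let $\beta<\pi/2$. Suppose that there are $r_j,L_j,N_j,T_j$ as above with $X_j\to\infty$. Put $b=2/\sin\beta$ and, for large $j$,
\[
G_j(z)=\frac{1-r_j(z)}{1-r_j(-b)}.
\]
Then $G_j(1)=0$, $G_j(-b)=1$, and $\Re G_j>0$ in $U_j=\{1<|z|<L_j,\ |\arg z|>\beta\}$. The Schwarz lemma gives $|G_j'(z)/G_j(z)|\le2/\dist(z,\partial U_j)$ in $U_j$.

Let $V_j=-b+S(\beta,L_j/4)$. If $v\in V_j$ and $0\le x\le L_j/4$, then $v-x$ is at distance at least $(b+x)\sin\beta=2+x\sin\beta$ from the closed angle $|\arg z|\le\beta$. Also $|v-x|\le b+L_j/2$. Hence, for large $j$, the point $v-x$ lies in $U_j$ at distance at least $1+x\sin\beta$ from $\partial U_j$. Given $z\in V_j$, put $t=|z+b|$ and integrate $G_j'/G_j$ along the broken line with vertices $-b$, $-b-t$, $z-t$, $z$. We get
\[
\log|G_j(z)|\le4\int_0^t\frac{dx}{1+x\sin\beta}+\frac{2t}{1+t\sin\beta}\le2b\log(1+t)+b .
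\]
Let $k=\lceil2b\rceil$. On $\partial V_j$ we have $|z+b+1|\ge(1+t)/2$, and the point $-b-1$ is interior to $V_j$. Apply the maximum principle outside $V_j$ to $\log|G_j(z)/(z+b+1)^k|-N_jg_{L_j/4}(z+b)$. Together with the bound on $V_j$, this gives
\[
|G_j(z)|\le C(1+|z|)^k\exp\bigl(N_jg_{L_j/4}(z+b)\bigr)\qquad(z\in\mathbb C).
\]
By \eqref{corner} and $X_j\to\infty$, the last factor tends to $1$ locally uniformly. By the theorems of Montel and Liouville, a subsequence of $G_j$ converges to a polynomial $G$. It is not constant, since $G(1)=0$ and $G(-b)=1$. But $\Re G\ge0$ in an infinite angle of opening $2\pi-2\beta>\pi$. The leading term of $G$ shows that this is impossible.
\end{proof}

\subsection{Case $M=[-L,1)$}

Here the classical alternation argument gives the exact answer. Let $N\ge2$, and let $Q$ be the Chebyshev polynomial of degree $N-1$ on $[0,1]$ for the weight $x^{1/T}$. By the alternation theorem it can be normalized so that $x^{1/T}|Q(x)|\le1$ on $[0,1]$ and $x_k^{1/T}Q(x_k)=(-1)^{k-1}$ at some points $0<x_1<\dots<x_N\le1$. All zeros of $Q$ lie in $(x_1,x_N)$, so $Q(-y)$ has positive coefficients. Hence the equation $L^{-1/T}Q(-1/L)=1$ has exactly one positive root $L_{N,T}$.

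\begin{theorem}\label{interval}
Let $N\ge2$ and $L>0$. The interval $[-L,1)$ can be stabilized with horizon $N$ for the period $T$ if and only if $L<L_{N,T}$. In that case it is stabilized by $r(\mu)=Q(-\mu/L)/Q(-1/L)$, whose coefficients are positive.
\end{theorem}

\begin{proof}
This $r$ stabilizes $[0,1)$. On $[-L,0]$ it satisfies $|\mu|^{1/T}|r(\mu)|\le L^{1/T}/Q(-1/L)$, which is less than $1$ when $L<L_{N,T}$.

Conversely, let any $r$ of degree less than $N$ stabilize the interval, and put $v(x)=L^{1/T}r(-Lx)$. Then $|v(x_k)|<|Q(x_k)|$. At the point $-1/L$, the $k$th Lagrange basis polynomial for the nodes $x_1,\dots,x_N$ has sign $(-1)^{k-1}$. Hence $L^{1/T}=v(-1/L)<Q(-1/L)$, that is, $L<L_{N,T}$.
\end{proof}

For $T=1$ we have $xQ(x)=-\cos\bigl(N\arccos(a-(1+a)x)\bigr)$ with $a=\cos\frac\pi{2N}$. For $T=2$ we have $xQ(x^2)=\sin((2N-1)\arcsin x)$. Therefore
\[
L_{N,1}=\cot^2\frac{\pi}{4N},\qquad L_{N,2}=\Bigl(\sinh\frac{\log(1+\sqrt2)}{2N-1}\Bigr)^{-2}.
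\]
The first number is the bound in \cite[Theorem 4.4]{DIS}, which is thus optimal. The coefficients above also leave no exceptional multipliers inside the interval.

\subsection{The general case}

For a nonempty compact set $M$ put $L=\max(1,\max_M|z|)$ and
\[
M^\circ=[-L,0]\cup\{w:\ |w|=|z|\text{ and }\Re w\le\Re z\text{ for some }z\in M\}.
\]
This is a circularly symmetric continuum containing $M$. Let $g^\circ$ be its Green function.

\begin{theorem}\label{general}
If a nonempty compact set $M$ meets $[1,\infty)$, then no nonnegative coefficients stabilize it, for any period. Otherwise one choice of nonnegative coefficients with $N\le(\Lambda_0+2)/g^\circ(1)$ stabilizes $M\cup\D$ for all periods.
\end{theorem}

\begin{proof}
If the coefficients are nonnegative and $\mu\ge1$, then $\mu r(\mu)^T\ge1$. If $M$ misses $[1,\infty)$, then so does $M^\circ$. By Lemma \ref{lem:circ} the set $M^\circ$ is admissible, and we apply Theorem \ref{main}(a) to it with $N=\lceil\Lambda_0/g^\circ(1)\rceil$.
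\end{proof}

\section{Examples}

Both maps below appear in the numerical experiments of \cite{DIS}.

\subsection{Logistic mapping}

Let $f(x)=hx(1-x)$ on $[0,1]$, with $0<h\le4$. Since $|f'|\le4$, every negative multiplier of a $T$-cycle lies in $S(\pi,4^T)$. By Theorem \ref{sector}, one convex combination of $O(2^T/\sqrt T)$ iterates stabilizes all such cycles, for all these $h$ at once. The interval $[0,1]$ remains invariant.

\subsection{Delayed logistic mapping}

Let $f(x,y)=(hx(1-y),x)$, where it is known only that $2\le h\le h_0$. The equilibrium $x=y=1-1/h$ has the multipliers $\frac12\pm i\sqrt{h-5/4}$. They are complex, lie in the right half-plane, and are not known even approximately. With $L=\sqrt{h_0-1}$ they belong to the admissible set
\[
M=\{|\mu|\le L,\ \Re\mu\le\tfrac12\}\subset\tfrac12+S(\pi/2,2L).
\]
By \eqref{corner}, $g(1)\ge g_{2L}(1/2)\ge c/L$. So one convex combination of $O(\sqrt{h_0})$ iterates stabilizes the equilibrium over the whole range of the parameter.

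\section{Conclusion}

For an admissible set of multipliers, average predictive control is governed by the single number $Ng(1)$, and nonnegative coefficients are as good as arbitrary real ones to leading order in the exponent of the convergence rate.

Some questions remain. We have not computed $\Lambda_0$, and the value given by the proof is large. For given $M$, $N$ and $T$ it is better to find the coefficients from the convex minimization problem that defines $\rho_+$. The two bounds in \eqref{horizon} differ by a factor of order $T/d$, and we have determined the true dependence on $T$ only for sectors and intervals. For sets that are not admissible, Theorem \ref{general} gives only an upper bound on the horizon. Finally, sets that meet $(1,\infty)$, such as the symmetric interval in \cite[Theorem 4.3]{DIS}, need coefficients of both signs and are not treated here.

\end{document}
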